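\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbb{P}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\begin{document}
\title{A Short Inductive Proof of a Nonuniform Convergence Bound
in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Let $F_n$ be the distribution function of the normalized sum of $n$ independent
copies of a random variable with mean $0$, variance $1$ and finite third absolute
moment $\rho$. We derive from the uniform Berry-Esseen inequality that
\[ |F_n(t)-\Phi(t)| \leq \frac{K\rho}{\sqrt{n}\,(|t|-a)^3}, \qquad |t|>a, \]
for $(a,K)=(1,\,4.5)$ and for $(a,K)=(3.5,\,1)$. The proof is an induction on $n$
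based on Taylor's formula and Cantelli's inequality.

These two bounds imply Nikulin's theorem on the decreasing function $C(t)$ in the
nonuniform Berry-Esseen bound, including all its tabulated values. They also give
the constant $14.9$ in Nagaev's inequality for identically distributed summands.
\end{abstract}

\section{Introduction} \label{sec:intro}
The error of the normal approximation is much smaller in the tails than near the
origin, and nonuniform bounds measure this effect. Numerical versions of such bounds
have required long calculations. The aim of this note is to obtain them by adding
one summand at a time.

Throughout, $X_1,X_2,\ldots$ are independent copies of a random variable $X$ such that
\begin{equation} \label{eq:mom}
  \Eb X=0, \quad \Eb X^2=1, \quad \Eb|X|^3=\rho<\infty .
\end{equation}
Note that $\rho \geq 1$. We write $F_n(t)=\Pb(X_1+\cdots+X_n \leq t\sqrt{n})$, and
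$\Phi$, $\phi$ for the standard normal distribution function and density.
By the theorem of Berry \cite{Ber41} and Esseen \cite{Ess45}, there is an absolute
constant $A$ such that
\begin{equation} \label{eq:unif}
  H_n(t):=\frac{\sqrt{n}}{\rho}\,|F_n(t)-\Phi(t)| \leq A
  \qquad \forall n \geq 1, \ t \in \mathbb{R}.
\end{equation}
Shiganov \cite{Shi82} proved (\ref{eq:unif}) with $A=0.7655$, and Tyurin
\cite[Theorem 7]{Tyu09} with
\begin{equation} \label{eq:tyurin}
  A=0.4785 .
\end{equation}

Nagaev \cite{Nag65} showed that, with another absolute constant $C$,
\begin{equation} \label{eq:nagaev}
  H_n(t) \leq \frac{C}{1+|t|^3} \qquad \forall n \geq 1, \ t \in \mathbb{R}.
\end{equation}
Building on Michel \cite{Mic81}, Nikulin \cite[Theorem 2.1]{Nik10} obtained
\begin{equation} \label{eq:nikulin}
  \sup_{x \geq t} x^3H_n(x) \leq C(t)=\max\{B_T(t),B_C(t)\}
  \qquad \forall n \geq 1, \ t \geq 3.18 .
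\end{equation}
The functions $B_T$ and $B_C$ are described in Section~\ref{sec:main}. The computed
values of $C(t)$ decrease from $28.4057$ to the limit $1+e$. The proof follows Nagaev's
scheme: the summands are truncated, large deviations are treated by an exponential
inequality, and moderate deviations by applying (\ref{eq:unif}) to an exponentially
tilted distribution.

With the same scheme, Nefedova and Shevtsova \cite{NefShe13} gave a smaller function
with the asymptotically exact limit $1$; one step of their argument is questioned in
\cite[Section 3.1]{Pin13a}. The best earlier value of $C$ known to us is Shevtsova's
$17.36$, see \cite{She17} and the survey in \cite{She20}. Chen and Shao
\cite{CheSha01} proved (\ref{eq:nagaev}) by Stein's method, and Pinelis
\cite{Pin13a,Pin13b} found quick proofs based on Fourier smoothing inequalities.
These three proofs leave $C$ unspecified, so they do not give (\ref{eq:nikulin}).

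We prove (\ref{eq:nikulin}) without truncation, tilting or characteristic functions,
and without separating moderate from large deviations. The only result that we
borrow is the uniform bound (\ref{eq:unif}), on which \cite{Nik10} relies as well.
We use the constant (\ref{eq:tyurin}). Remark~\ref{rm:shig} shows that Shiganov's
constant, the one used in \cite{Nik10}, is also enough for (\ref{eq:nikulin}).

The closest earlier method is Bergstr\"om's method of compositions \cite{Ber44},
an induction on $n$ which Ul'yanov \cite{Uly77} and Senatov applied to nonuniform
bounds. In its recent version for dependent summands, due to Jirak \cite{Jir26},
blocks are replaced by normal variables; small shifts are controlled by the inductive
hypothesis and large shifts by a Fuk-Nagaev inequality, with unspecified constants.
The Taylor comparison of one summand with a normal one is Lindeberg's \cite{Lin22},
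and a one-step induction for the uniform bound appears in \cite{Bol84}. Denominators
of the form $(t-a)^3$ are familiar from moment bounds for tails, see
\cite[(3.8)]{Pin13a}. Our contribution is the observation that an error bound of this
form passes from $n$ to $n+1$ with no loss in the constants.

\section{Main Results} \label{sec:main}

\begin{thm} \label{th:shift}
Under conditions (\ref{eq:mom}), for every $n \geq 1$,
\begin{subequations}
\begin{align}
  \label{eq:first}
  H_n(t) &\leq \frac{4.5}{(|t|-1)^3} && \text{if } |t|>1; \\
  \label{eq:second}
  H_n(t) &\leq \frac{1}{(|t|-3.5)^3} && \text{if } |t|>3.5 .
\end{align}
\end{subequations}
\end{thm}

The function $C(t)$ in (\ref{eq:nikulin}) depends on two parameters $0<\tau<1$ and
$b>1$. They must satisfy a list of conditions, one of which is
$(1-\tau)t \geq \sqrt{3}$, see \cite[(3.34e)]{Nik10}. By definition,
$B_T(t)=b^3(1+e)$, and formula (3.33) of \cite{Nik10} has the form
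\begin{equation} \label{eq:bc}
  B_C(t)=\tau^{-3}+1.531\,\kappa\,t^3e^{-(1-\tau)^2t^2/2}
  +(\text{non-negative terms}).
\end{equation}
In the notation of that paper,
$\kappa=\beta^{1/2}(\underline{m}_2-\beta\mu^2)^{-3/2}$, where the numbers
$\beta \geq 1$ and $\underline{m}_2 \leq 1$ are given by its formulas (3.53) and
(3.54). Thus $\kappa \geq 1$. It turns out that the first two terms of (\ref{eq:bc})
suffice, and that $B_T$ and all the other conditions can be dropped.

\begin{thm} \label{th:nikulin}
Suppose that (\ref{eq:mom}) holds, $0<\tau<1$ and $(1-\tau)t \geq \sqrt{3}$.
Then, for every $n \geq 1$,
\begin{equation} \label{eq:two}
  \sup_{|x| \geq t}|x|^3H_n(x) \leq \tau^{-3}+1.5\,t^3e^{-(1-\tau)^2t^2/2}.
\end{equation}
In particular, (\ref{eq:nikulin}) holds for every choice of the parameters allowed
in \cite{Nik10}.
\end{thm}

The numerical values in \cite{Nik10} can also be confirmed directly. Since
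$x/(x-a)$ decreases for $x>a>0$, Theorem~\ref{th:shift} gives, for $t>1$,
\begin{equation} \label{eq:D}
  \sup_{|x| \geq t}|x|^3H_n(x) \leq D(t):=
  \min\left\{4.5\left(\frac{t}{t-1}\right)^3,\ \left(\frac{t}{t-3.5}\right)^3\right\},
\end{equation}
where the second entry is omitted if $t \leq 3.5$. The function $D$ decreases to $1$.
Hence the four comparisons in Table~\ref{tb:compare} cover every row of both tables
of \cite{Nik10}.

\begin{table}[ht]
\caption{The bound $D(t)$, rounded up, and the values of $C(t)$ tabulated in
\cite{Nik10}.} \label{tb:compare}
\begin{center}
\begin{tabular}{c|c|c}
 tabulated points & largest $D(t)$ & smallest $C(t)$ \\
\hline
\noalign{\smallskip}
 $3.18 \leq t \leq 5$     & 13.968 & 16.0240 \\
 $t=6,\,7$                & 7.776  & 9.0590 \\
 $t=8,\,9$                & 5.619  & 6.0329 \\
 $10 \leq t \leq \infty$  & 3.642  & 3.7183
\end{tabular}
\end{center}
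\end{table}

A bound $H_n(t) \leq K(t-a)^{-3}$ follows from (\ref{eq:unif}) when $t$ is close to
$a$. For the remaining $t$ we pass from $n$ to $n+1$ in two steps:
\begin{enumerate}
\item[A1)] \texttt{majorant}: the error at a shifted point is bounded by an expression
  of degree three in the shift, see Lemma~\ref{lm:major};
\item[A2)] \texttt{averaging}: the shift is taken to be the next summand, so that only
  the moments (\ref{eq:mom}) enter, see Lemma~\ref{lm:induct}.
\end{enumerate}

\section{Proofs} \label{sec:proofs}
It is enough to consider positive arguments. Negative ones are covered by replacing
$X$ with $-X$ and taking one-sided limits, because all our bounds are continuous.

We work with the tails $T_n=1-F_n$ and $T=1-\Phi$. In Lemmas~\ref{lm:normal} and
\ref{lm:major} we fix numbers $a$ and $x$ with
\begin{equation} \label{eq:setup}
  a \geq 1, \qquad x \geq 3, \qquad d:=x-a>0,
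\end{equation}
and denote by
\[ Q(y)=T(x)+\phi(x)\,y+\tfrac{1}{2}\,x\phi(x)\,y^2 \]
the quadratic Taylor polynomial of the function $y \mapsto T(x-y)$.

\begin{lemma} \label{lm:cantelli} (\texttt{Cantelli Inequality})
For $w>0$ we have $|T_n(w)-T(w)| \leq (1+w^2)^{-1}$.
\end{lemma}
\textit{Proof:} If $W$ has mean $0$ and variance $1$, then
\[ 0 \leq \Pb(W>w) \leq \frac{\Eb(wW+1)^2}{(w^2+1)^2}=\frac{1}{1+w^2}. \]
Both $T_n(w)$ and $T(w)$ are probabilities of this kind. $\blacksquare$

\begin{lemma} \label{lm:normal} (\texttt{Normal tail})
Under (\ref{eq:setup}) we have $Q(d) \leq 1$ and
\begin{subequations}
\begin{align}
  \label{eq:space}
  |T(x-y)-Q(y)| &\leq \frac{|y|^3}{4d^3} && \text{if } y \leq d; \\
  \label{eq:time}
  \Bigl|T\Bigl(\frac{x}{\sqrt{1+v}}\Bigr)-T(x)-\frac{v}{2}\,x\phi(x)\Bigr|
  &\leq \frac{v^2}{x^4} && \text{if } v>0, \ \frac{x}{\sqrt{1+v}} \geq 3 .
\end{align}
\end{subequations}
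\end{lemma}
\textit{Proof:} By Taylor's formula,
\[ T(x-y)-Q(y)=\frac{y^3}{2}\int_0^1(1-\lambda)^2\phi''(x-\lambda y)\,d\lambda . \]
On $[1,\infty)$ the function $\phi''(z)=(z^2-1)\phi(z)$ is non-negative, whence
$Q(d) \leq T(a) \leq 1$. On the same half-line it has the decreasing majorant
$m(z)=(z^2+1)\phi(z)$. Therefore $0 \leq \phi''(x-\lambda y) \leq m(x-\lambda d)$ for
$y \leq d$, and the substitution $z=x-\lambda d$ gives
\[ |T(x-y)-Q(y)| \leq \frac{|y|^3}{2d^3}\int_a^x(z-a)^2m(z)\,dz . \]
This proves (\ref{eq:space}), because
$\frac{1}{2}\int_1^{\infty}(z-1)^2m(z)\,dz=3T(1)-\phi(1)<0.24$.

Next, let $g(\sigma)=T(z)$ with $z=x/\sqrt{\sigma}$. As $dz/d\sigma=-z^3/(2x^2)$,
\[ g'(\sigma)=\frac{z^3\phi(z)}{2x^2}, \qquad
   g''(\sigma)=\frac{z^5(z^2-3)\phi(z)}{4x^4}. \]
For $z \geq 3$ the last numerator decreases, since its logarithmic derivative is
$5/z+2z/(z^2-3)-z \leq -1/3$. Its value at $z=3$ is $1458\,\phi(3)<8$.
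Thus $0 \leq g'' \leq 2/x^4$ on $[1,1+v]$, and (\ref{eq:time}) is Taylor's formula
for $g$. $\blacksquare$

\begin{lemma} \label{lm:major} (\texttt{Cubic majorant})
Suppose that (\ref{eq:setup}) holds and that, for some $n \geq 1$ and $p>0$,
\begin{equation} \label{eq:hyp}
  |T_n(w)-T(w)| \leq p\left(\frac{d}{w-a}\right)^3 \qquad \forall w>a .
\end{equation}
Then, for all real $y$ and $s=y/d$,
\begin{equation} \label{eq:major}
  |T_n(x-y)-Q(y)| \leq p\,(1+3s+6s^2)+\theta|s|^3
\end{equation}
with $\theta=5/4$. If $x \geq 4$, we may take $\theta=1$.
\end{lemma}
\textit{Proof:} The polynomial $q(s)=1+3s+6s^2$ is positive on $\mathbb{R}$.

Let $s \geq 1$. The coefficients of $Q$ are positive, so
$0 \leq Q(y) \leq s^2Q(d) \leq s^3$. Also $0 \leq T_n(x-y) \leq 1 \leq s^3$,
and (\ref{eq:major}) follows.

Let $s<1$. Put
\[ r=1-s, \qquad w=x-y=a+rd, \qquad \Delta=|T_n(w)-T(w)| . \]
By (\ref{eq:space}), it suffices to show that
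$\Delta \leq p\,q(s)+(\theta-\frac{1}{4})|s|^3$. Splitting the binomial expansion of
$(r+s)^5$ into two halves gives the classical identity $1=r^3q(s)+s^3q(r)$. Hence, by
(\ref{eq:hyp}),
\begin{equation} \label{eq:key}
  \Delta=\Delta\,r^3q(s)+\Delta\,s^3q(r) \leq p\,q(s)+s^3\,\Delta\,q(r).
\end{equation}
If $s \leq 0$, the last term is non-positive and we are done.
If $0<s<1$, then $0<r<1$ and $w=sa+rx \geq 1+r(x-1)$. Consequently,
\begin{align*}
  1+w^2 &\geq 2+4r+4r^2 \geq q(r) && \text{since } x \geq 3; \\
  1+w^2 &\geq 2+6r+9r^2 \geq \tfrac{3}{2}\,q(r) && \text{if } x \geq 4 .
\end{align*}
By Lemma~\ref{lm:cantelli}, $\Delta\,q(r)$ is at most $1$, respectively $2/3$.
In both cases it is at most $\theta-\frac{1}{4}$. $\blacksquare$

\subsection{Adding one summand}

\begin{lemma} \label{lm:induct} (\texttt{Induction})
Let $A$ be a constant for which (\ref{eq:unif}) holds. Let $1 \leq a \leq 4$, $d_0>0$
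and $a+d_0 \geq 3$. Put $\theta=1$ if $a+d_0 \geq 4$, and $\theta=5/4$ otherwise.
Suppose that $K \geq \max\{\theta,Ad_0^3\}$ and $\Psi(d_0) \leq 3a/2$, where
\[ \Psi(d)=\frac{6}{d}+\frac{d}{K(a+d)}-\Bigl(1-\frac{\theta}{K}\Bigr)d . \]
Then, under (\ref{eq:mom}), $H_n(t) \leq K(t-a)^{-3}$ for all $n \geq 1$ and $t>a$.
\end{lemma}
\textit{Proof:} We have $\Psi'(d) \leq -6/d^2+a/(a+d)^2<0$. So
$\Psi(d) \leq 3a/2$ for all $d \geq d_0$, that is,
\begin{equation} \label{eq:cond}
  \frac{6}{d^2}+\frac{1}{K}\Bigl(\theta+\frac{1}{a+d}\Bigr) \leq 1+\frac{3a}{2d}
  \qquad \forall d \geq d_0 .
\end{equation}

By Markov's inequality, $T_1(t) \leq \rho/t^3$ and
$T(t) \leq \sqrt{2/\pi}\,/t^3 \leq \rho/t^3$. Thus $H_1(t) \leq t^{-3}$, which settles
the case $n=1$.

Assume the statement for $n$. If $a<t \leq a+d_0$, then
$H_{n+1}(t) \leq A \leq K(t-a)^{-3}$. For $t>a+d_0$ put
\[ v=\frac{1}{n}, \qquad x=t\sqrt{1+v}, \qquad d=x-a>d_0, \qquad
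   p=\frac{K\rho}{\sqrt{n}\,d^3}, \qquad Y=\frac{X_{n+1}}{\sqrt{n}} . \]
Then $T_{n+1}(t)=\Eb\,T_n(x-Y)$, and
\[ \Eb Y=0, \qquad \Eb Y^2=v, \qquad \Eb|Y/d|^3=pv/K . \]
The inductive hypothesis is exactly (\ref{eq:hyp}). We set $y=Y$ in (\ref{eq:major})
and take expectations:
\[ |T_{n+1}(t)-\Eb\,Q(Y)| \leq p\Bigl(1+\frac{6v}{d^2}+\frac{\theta v}{K}\Bigr). \]
By (\ref{eq:time}) and $v \leq \rho/\sqrt{n}$,
\[ |T(t)-\Eb\,Q(Y)| \leq \frac{v^2}{x^4} \leq \frac{pv}{Kx}. \]
Adding these two inequalities and using (\ref{eq:cond}), we get
\begin{equation} \label{eq:have}
  |T_{n+1}(t)-T(t)| \leq p\Bigl(1+v+\frac{3av}{2d}\Bigr).
\end{equation}

Now let $\delta=\sqrt{1+v}-1$. Then $(t-a)\sqrt{1+v}=d-a\delta$ and
$(1+v)\delta \geq v/2$. So the bound required for $n+1$ satisfies
\[ \frac{K\rho}{\sqrt{n+1}\,(t-a)^3}
   =\frac{p(1+v)}{(1-a\delta/d)^3}
   \geq p(1+v)\Bigl(1+\frac{3a\delta}{d}\Bigr)
   \geq p\Bigl(1+v+\frac{3av}{2d}\Bigr). \]
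Together with (\ref{eq:have}), this completes the induction. $\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{th:shift}:} Apply Lemma~\ref{lm:induct} twice with
$A=0.4785$:
\begin{align*}
  (a,K,d_0)&=(1,\,4.5,\,2.1): & \theta&=5/4, & Ad_0^3&<4.44, & \Psi(d_0)&<1.492; \\
  (a,K,d_0)&=(3.5,\,1,\,1.25): & \theta&=1, & Ad_0^3&<0.94, & \Psi(d_0)&<5.07 .
\end{align*}
The values of $3a/2$ are $1.5$ and $5.25$. $\blacksquare$

\subsection{Consequences}

\textit{Proof of Theorem~\ref{th:nikulin}:} We first show that
\begin{equation} \label{eq:sum}
  H_n(x) \leq (x-u)^{-3}+1.5\,e^{-u^2/2} \qquad \text{if } x>u \geq \sqrt{3}.
\end{equation}
For $u \geq 3.5$ this is immediate from (\ref{eq:second}). For $x>u>a$ put
$\varepsilon_a(u)=1.5\,(u-a)^3e^{-u^2/2}$. As $x-a=(x-u)+(u-a)$, H\"older's inequality
with the exponents $4$ and $4/3$ gives
\begin{equation} \label{eq:holder}
  \left((x-u)^{-3}+1.5\,e^{-u^2/2}\right)(x-a)^3
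  \geq \left(1+\varepsilon_a(u)^{1/4}\right)^4 .
\end{equation}
The function $\varepsilon_a$ is log-concave, $\varepsilon_1(\sqrt{3})>0.13$ and
$\varepsilon_1(3.5)>0.05$. Hence, for $a=1$ and $\sqrt{3} \leq u \leq 3.5$, the right
side of (\ref{eq:holder}) exceeds $(1+0.05^{1/4})^4>4.5$, and (\ref{eq:sum}) follows
from (\ref{eq:first}).

For $x \geq t$ we take $u=(1-\tau)x$ in (\ref{eq:sum}) and obtain
\[ x^3H_n(x) \leq \tau^{-3}+1.5\,x^3e^{-(1-\tau)^2x^2/2}. \]
The right side decreases in $x$ when $(1-\tau)x \geq \sqrt{3}$. This proves
(\ref{eq:two}), and (\ref{eq:nikulin}) follows by (\ref{eq:bc}). $\blacksquare$

\begin{remark} \label{rm:shig}
Theorem~\ref{th:nikulin} can be derived from the older constant $A=0.7655$ as well,
with four applications of Lemma~\ref{lm:induct} instead of two. They are listed in
Table~\ref{tb:shig}. By (\ref{eq:holder}), a bound $K(x-a)^{-3}$ implies
(\ref{eq:sum}) whenever $u>a$ and $\varepsilon_a(u) \geq (K^{1/4}-1)^4$.
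By log-concavity, it is enough to check this at the ends of the first three ranges of
$u$. In the last row (\ref{eq:sum}) is immediate.
\end{remark}

\begin{table}[ht]
\caption{Parameters for $A=0.7655$. The last column is rounded down, and the other
computed entries are rounded up.} \label{tb:shig}
\begin{center}
\small
\begin{tabular}{cccc|cc|ccc}
 $a$ & $K$ & $d_0$ & $\theta$ & $Ad_0^3$ & $\Psi(d_0)$ & range of $u$ &
 $(K^{1/4}-1)^4$ & $\min\varepsilon_a$ \\
\hline
\noalign{\smallskip}
 1 & 6.25 & 2.01 & 5/4 & 6.217 & 1.484 & $[\sqrt{3},3]$ & 0.115   & 0.131 \\
 2 & 3.1  & 1.59 & 5/4 & 3.078 & 2.968 & $[3,3.4]$      & 0.0115  & 0.0127 \\
 3 & 1.6  & 1.27 & 1   & 1.569 & 4.435 & $[3.4,4]$      & 0.00025 & 0.00029 \\
 4 & 1    & 1.09 & 1   & 0.992 & 5.719 & $[4,\infty)$   & 0       & 0
\end{tabular}
\end{center}
\end{table}

\begin{proposition} \label{pr:nagaev}
For independent and identically distributed summands satisfying (\ref{eq:mom}),
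inequality (\ref{eq:nagaev}) holds with $C=14.9$.
\end{proposition}
\textit{Proof:} If $|t| \leq 3.11$, then
$(1+|t|^3)H_n(t) \leq 0.4785\,(1+3.11^3)<14.9$. The function $(1+t^3)/(t-1)^3$
decreases for $t>1$. So for $|t| \geq 3.11$ the bound (\ref{eq:first}) gives
$(1+|t|^3)H_n(t) \leq 4.5\,(1+3.11^3)/2.11^3<14.9$. $\blacksquare$

\section{Concluding Remarks} \label{sec:conclud}
The role of the shift $a$ is best seen before normalization. At the level
$z=t\sqrt{n}$ our bound reads $Kn\rho\,(z-a\sqrt{n})^{-3}$. When a summand is added,
the numerator grows and the denominator shrinks. These are the two terms on the right
side of (\ref{eq:cond}), and together they pay for the second and third moments of the
new summand.

The parameters were chosen for ease of checking, and we do not claim that $14.9$ is the
best constant the method can give. The limit $D(\infty)=1$ cannot be lowered, by a
result of Chistyakov quoted in \cite{She20}.

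Finally, the bounds can be used without tables. For instance, under (\ref{eq:mom}) and
for $\varepsilon\sqrt{n}>1$, the estimate for the sample mean considered in
\cite{Nik10} takes the explicit form
\[ \Pb\Bigl(\Bigl|\frac{1}{n}\sum_{j=1}^nX_j\Bigr|>\varepsilon\Bigr)
   \leq 2\bigl(1-\Phi(\varepsilon\sqrt{n})\bigr)
   +\frac{9\rho}{\sqrt{n}\,(\varepsilon\sqrt{n}-1)^3}. \]

\end{document}
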